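# The Memory Cost of Multi-Policy Evaluation for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Chen and Zhang evaluate $K$ target policies from the episodes of one tailored Markov behavior policy. We determine how much is gained by giving the behavior policy $B$ bits of memory. Suppose that returns lie in $[0,1]$ and that some behavior policy achieves constant variance for all targets. For deterministic targets, the best variance that $B$ bits can guarantee is $\tilde\Theta(\min\{\sqrt K,\,1+K/B\})$. Thus memory is useless up to about $\sqrt K$ bits, and a sample size independent of $K$ can require nearly $K$ bits. For stochastic targets and horizon $T$, the worst-case ratio to the optimal variance is $C=\min\{K,\max\{1,K\log T/B\}\}$, up to a factor $O(\log 2C)$. The ratio $K$ is approached even under the similarity condition of Liu, Chen and Zhang. The lower bounds allow any number of behavior policies, arbitrary unbiased history weights, and doubly robust corrections.

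## 1 Introduction

This paper is about the limits of sharing episodes in multi-policy evaluation. Evaluating $K$ policies separately costs $K$ times as much as evaluating one. Liu, Chen and Zhang (2025) instead run a single Markov behavior policy $\hat\mu$ and reweight its episodes for every target. They prove that $\hat\mu$ is optimal for one step, and that under a similarity condition the number of episodes need not grow with $K$.

How far is this from the best possible? With one target, a Markov behavior policy minimizes the variance (Liu and Zhang 2024). With several targets, the past matters. Some targets would hardly ever have taken the actions played so far, and the rest of the episode should be spent on the others. The current state does not say which targets these are. A behavior policy can serve them only if it remembers them.

We quantify this need. Let $V^*$ be the least average variance of per-decision importance sampling under any history-dependent behavior policy. Let $V_B$ be the least average variance achievable with any collection of behavior policies that have $B$ bits of memory each. We prove two trade-offs. Logarithms are in base 2 unless written $\ln$.

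**In absolute terms,** take deterministic targets, returns in $[0,1]$, and $V^*\le1$. The worst-case value of $V_B$ satisfies
$$
\frac{K}{208\sqrt K+96B\log K}\;\le\;\sup V_B\;\le\;\min\Big\{\sqrt{8K},\ \lceil K/B\rceil\Big\}
$$
(Theorems 1 and 2). Nearly linear memory can be necessary even when the return is a fair coin flip (Theorem 3).

**In relative terms,** the worst-case value of $V_B/V^*$ lies between $\Omega(C/\log 2C)$ and $18C$, with $C$ as in the abstract (Theorem 4 and Corollary 1). So $\Theta(K\log T)$ bits are necessary and sufficient for a constant ratio. For fixed memory and growing horizon, the ratio tends to exactly $K$, which is also achieved by sharing nothing. The hard instances satisfy the similarity condition of Liu, Chen and Zhang. Their estimator can therefore be improved by a factor arbitrarily close to $K$ within the scope of their theorem.

## 2 Related Work

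**Multiple target policies.** Hanna et al. (2017) and Liu and Zhang (2024) design a behavior policy for one target. Liu, Chen and Zhang (2025), the closest work to ours, treat many targets and compare against on-policy Monte Carlo. *We compare against the optimal behavior policy and bound what every low-memory method can achieve.* We know of no earlier bound on the memory that multi-policy evaluation needs.

Another line of work pools transitions across episodes, through trajectory synthesis, visitation densities or a model (Dann, Ghavamzadeh and Marinov 2023; Chen, Pacchiano and Paschalidis 2025; Russo and Pacchiano 2025). Those estimators, like marginalized importance sampling (Xie, Ma and Wang 2019), rely on revisiting states. *Our bounds concern estimators that reweight histories, and do not apply to them.*

**Multiple behavior policies.** Multiple importance sampling combines several proposals, for example by the balance heuristic (Veach and Guibas 1995; Owen and Zhou 2000; Agarwal et al. 2017). Weissmann et al. (2025) cluster bandit targets and assign a behavior policy to each cluster. Our upper bounds use both ideas, together with the geometric rounding familiar from approximation schemes (Papadimitriou and Yannakakis 2000). *Our lower bounds show that adding behavior policies cannot replace memory.*

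**Memory-bounded inference.** Shamir (2014) introduced the hide-and-seek problem of finding one $\delta$-biased coordinate among $K$ from $n$ samples. He bounded the success probability of a $B$-bit algorithm by $3/K+O(\sqrt{n\delta^2B/K})$. Braverman, Garg and Woodruff (2020) proved that computing a majority in a stream takes $\Omega(\log n)$ bits, with direct-sum versions; see also Braverman et al. (2024). Wu, Wang and Deng (2026) obtain a similar logarithm for Fisher information, by freezing the final memory state and summing with harmonic weights.

We need a hide-and-seek bound that keeps this logarithm and is linear in $B$, and we prove one as Lemma 2. Its proof uses the information measure of Braverman, Garg and Woodruff, and freezing and harmonic weights as in Wu, Wang and Deng. Lemma 1 is related to multiparty set disjointness under product distributions (Dershowitz, Oshman and Roth 2021). *Its added difficulty is that the algorithm's own actions determine which sets are intersected.*

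## 3 Background

An *instance* is a finite Markov decision process with horizon $T$, together with Markov target policies $\pi^{(k)}$ for $k\in[K]=\{1,\dots,K\}$, where $K\ge2$. The available actions may depend on the state. The transition kernel is $p$, and the rewards are $R_{t+1}=r(S_t,A_t)$ for $0\le t<T$. We write:

- $H_t=(S_0,A_0,\dots,S_t,A_t)$ for the history;
- $P_k$ and $v_{k,t}$ for the trajectory law and value function of $\pi^{(k)}$;
- $\pi_{\min}$ for the smallest nonzero action probability of any target.

Returns are *bounded* if rewards are nonnegative and sum to at most 1 on every trajectory.

A history-dependent behavior policy $\mu$ has trajectory law $P_\mu$. Its per-decision importance sampling estimator (PDIS; Precup, Sutton and Singh 2000) is
$$
G^{\rm PDIS}_k=\sum_{t=0}^{T-1}\rho_{k,t}R_{t+1},\qquad \rho_{k,t}=\frac{P_k(H_t)}{P_\mu(H_t)} .
$$
Transition probabilities cancel in $\rho_{k,t}$. Our benchmark is
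$$
V^*=\inf_\mu\frac1K\sum_k\mathbb V_\mu\big(G^{\rm PDIS}_k\big),
$$
where $\mu$ ranges over history-dependent policies that give every action positive probability.

A *$B$-bit controller* has a memory $Z_t\in\{0,1\}^B$, with $Z_0$ fixed. It draws $(A_t,Z_{t+1})$ from a kernel $\mu_t(\cdot\mid S_t,Z_t)$. The kernels may depend on the whole instance. A 0-bit controller is a Markov policy.

A *$B$-bit design* $\mathcal D$ consists of finitely many $B$-bit controllers, a share $\lambda_\iota$ of the episodes for each controller $\iota$, and per-episode estimates
$$
\hat G_k=\sum_{t=0}^{T-1}\big(\omega_{k,t}R_{t+1}+c_{k,t}\big).
$$
Let $P_{\mathcal D}$ be the law of an episode with $\iota\sim\lambda$. The terms $\omega_{k,t}$ and $c_{k,t}$ may depend on $\iota$, the trajectory and the memory states, subject to two conditions.

- **(D1)** $\mathbb E_{\mathcal D}[\omega_{k,t}\mathbf 1\{H_t=h\}]=P_k(h)$ for every history $h$ whose last reward is nonzero.
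- **(D2)** $c_{k,t}$ is determined once $(A_t,Z_{t+1})$ is drawn, and has mean zero given everything before that draw.

If controller $\iota$ is run for $m\lambda_\iota$ episodes, the average of $\hat G_k$ is unbiased and has variance $V_k(\mathcal D)/m$, where $V_k(\mathcal D)=\mathbb E[\mathbb V(\hat G_k\mid\iota)]$. We define
$$
V_B=\inf_{B\text{-bit }\mathcal D}\ \frac1K\sum_kV_k(\mathcal D).
$$
Designs include separate runs for separate targets, multiple importance sampling, and the doubly robust estimator (Jiang and Li 2016). For nonnegative rewards, the method of Liu, Chen and Zhang is a 0-bit design.

Finally, we recall their similarity condition. Let $\hat q_{k,t}(s,a)$ be the second moment of the remaining return under $\pi^{(k)}$, given $S_t=s$ and $A_t=a$. Let $\eta^{(k)}_t(s,a)$ be $\pi^{(k)}_t(a|s)^2\hat q_{k,t}(s,a)$ divided by its average over $k$, or 1 if that average is zero. Let $\overline\eta_t$ and $\underline\eta_t$ be its maximum and minimum over $k,s,a$. The condition is that, for all $k,t,s$,
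$$
\sqrt{\overline\eta_t/\underline\eta_t}\,\Big(\sum_a\pi^{(k)}_t(a|s)\sqrt{\hat q_{k,t}(s,a)}\Big)^2\le\sum_a\pi^{(k)}_t(a|s)\,\hat q_{k,t}(s,a).\tag{1}
$$

## 4 Memory Bounds in Statistics

We first study two guessing games that involve no rewards. Let $X_1,\dots,X_n$ be independent and uniform on $\{\pm1\}^K$. A *$B$-bit machine* starts in a fixed state $M_0$. At step $i$, it draws a sign $U_i\in\{\pm1\}$ and a state $M_i\in\{0,1\}^B$ from a kernel that depends on $(i,M_{i-1},X_i)$.

In the first game, the machine must name a coordinate that agrees with all of its signs. It controls only the first $\ell$ signs.

**Lemma 1.** *Suppose that $U_i=+1$ for $i>\ell$, and that $\hat k\in[K]$ is drawn from a kernel depending on $M_n$. Then*
$$
\Pr\big(U_i=X_{i,\hat k}\text{ for all }i\le n\big)\le2^{-n}\big(3+12\cdot2^\ell+12\,n(B+1)\big).
$$

Appendix A.1 gives the proof. Blind guessing succeeds with probability $2^{-n}$. Copying one coordinate gains a factor $2^\ell$, and watching $B$ coordinates can gain a factor of about $B$. The lemma says that these gains add rather than multiply. This is the source of the threshold at $\sqrt K$ bits.

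In the second game, the signs play no role and evidence arrives slowly. Define
$$
L_k=\prod_{i=1}^n(1+\delta X_{i,k}).\tag{2}
$$
This is the likelihood ratio for the hypothesis that coordinate $k$ has mean $\delta$. The machine may spread $N$ guesses over the coordinates.

**Lemma 2.** *Let $1/n\le\delta\le1/4$, and let $f_k:\{0,1\}^B\to[0,1]$ satisfy $\sum_kf_k\le N$. Then*
$$
\sum_k\mathbb E\big[L_kf_k(M_n)\big]\le\Big(\sqrt N+16\,\delta\sqrt{nB/\log(1/\delta)}\Big)^2 .
$$

Appendix A.2 gives the proof.

## 5 Memory Bounds in Reinforcement Learning

We now turn to policy evaluation. Theorem 1 gives the upper bounds. Theorems 2 and 3 build on Lemma 1, and Theorem 4 builds on Lemma 2.

Fix a group $\mathcal G$ of targets and weights $z\in[0,\infty)^{\mathcal G}$. Let $W_t(s,z)$ be the infimum, over behavior policies as in $V^*$, of the $z$-weighted sum of PDIS variances for an episode started in state $s$ at time $t$. Put $W_T=0$. Appendix A.3 shows that
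$$
W_t(s,z)=\inf_\nu\Big\{\sum_{k\in\mathcal G}z_k\,\sigma^2_{k,t}(s,\nu)+\sum_{a,s'}\frac{p(s'|s,a)}{\nu(a)}\,W_{t+1}(s',z^{s,a})\Big\}.\tag{3}
$$
Here $\nu$ ranges over positive action distributions, and
$$
z^{s,a}_k=z_k\,\pi^{(k)}_t(a|s)^2,\qquad
\sigma^2_{k,t}(s,\nu)=\mathbb V_{A\sim\nu,\,S'\sim p}\Big(\tfrac{\pi^{(k)}_t(A|s)}{\nu(A)}\big(r(s,A)+v_{k,t+1}(S')\big)\Big).
$$
So one number per target summarizes the past. Algorithm 1 stores these numbers approximately.

> **Algorithm 1: Grouped evaluation with rounded weights**
>
> **Input:** a group size $g$ and an accuracy $\epsilon$.
>
> 1. Split the targets into $\lceil K/g\rceil$ groups of size at most $g$. Give each group an equal share of the episodes.
> 2. Start each episode of group $\mathcal G$ with $z_k=1$ for all $k\in\mathcal G$.
> 3. At time $t$, draw $A_t$ from a near-minimizer of (3) at $(S_t,z)$.
> 4. Replace $z$ by $z^{S_t,A_t}$, with each nonzero entry rounded up to an integer power of $e^{-\epsilon/T}$.
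> 5. Estimate each target by PDIS on the episodes of its group.

**Theorem 1 (Behavior Policies with Memory).** *The following hold for every instance.*

*(a) Let $g\in[K]$ and $\epsilon>0$. If $B\ge g\log\big(2+2T^2\ln(1/\pi_{\min})/\epsilon\big)$, then $V_B\le e^\epsilon\lceil K/g\rceil V^*$. In particular, $V_B\le\lceil K/B\rceil V^*$ for deterministic targets and $B\ge1$.*

*(b) $V_0\le KV^*$.*

*(c) If returns are bounded, then $V_0\le2\sqrt{K(V^*+1)}$.*

Appendix A.3 gives the proof. For deterministic targets with bounded returns and $V^*\le1$, we obtain $V_B\le\min\{\sqrt{8K},\lceil K/B\rceil\}$. One might hope to combine the two terms into $\sqrt{K/B}$. The next theorem rules this out, using a single instance for all $B$.

**Theorem 2 (Bounded Returns).** *For every $K$, there is an instance with deterministic targets, returns in $\{0,1\}$ and horizon $2\lceil\frac12\log K\rceil+2$, such that $V^*\le1$ and, for all $B\ge0$,*
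$$
V_B\ge\frac{K}{208\sqrt K+96B\log K}.
$$

Appendix A.4 gives the proof. The bound is tight up to a constant for $B\le\sqrt K/\log K$, and up to $O(\log K)$ for all $B\le K$.

In this instance, each target is rewarded with probability of order $K^{-1/2}$. Large memory is also needed when rewards are not rare.

**Theorem 3 (Fair-Coin Returns).** *For all $K$ and $B$, there is an instance whose return is a fair coin flip, independent of the actions, such that*
$$
V^*\le23\qquad\text{and}\qquad V_B\ge\frac1{156}\sqrt{\frac K{(B+1)\log K}} .
$$

Appendix A.5 gives the proof. Our last construction uses targets that are almost identical.

**Theorem 4 (Similar Policies).** *Let $0<\epsilon\le1/4$, $N\in[K]$ and $T=n+2$, with $\sqrt n\ge\max\{16,\,4\ln(K/\epsilon)\}$. There is an instance with returns in $\{0,1\}$, $\pi_{\min}\ge4^{-T}$ and $V^*>0$ that has the following properties.*

*(a) Condition (1) holds. At every state, any two targets are within total variation distance $n^{-1/4}$.*

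*(b) Sharing is almost free: $V^*\le\frac{1+2\epsilon}{1-\epsilon}V_k(\mathcal D)$ for every target $k$ and every design $\mathcal D$, with any amount of memory.*

*(c) For all $B\ge0$,*
$$
\frac{V_B}{V^*}\ge\frac{1-\epsilon}{1+2\epsilon}\cdot\frac K{\Big(\sqrt N+64\sqrt{B\ln(\lceil K/N\rceil/\epsilon)/\log n}\Big)^2}.
$$

*Parts (b) and (c) also hold for an instance with horizon $nK+2$ and at most $N+2$ states per time step.*

Appendix A.6 gives the proof. Taking $N=1$ and $B=0$ shows that $\hat\mu$, like every other memoryless design, can lose a factor $(1-3\epsilon)K$ under condition (1).

Let $\mathcal P(K,T,B)$ be the supremum of $V_B/V^*$ over instances with $K$ targets, horizon $T$, $V^*>0$ and $\pi_{\min}\ge4^{-T}$.

**Corollary 1 (The Price of Limited Memory).** *There are absolute constants $c_0,c_1>0$ such that, whenever $T\ge c_0\log^2K$,*
$$
\frac{c_1C}{\log2C}\le\mathcal P(K,T,B)\le18\,C,\qquad C=\min\Big\{K,\ \max\Big\{1,\frac{K\log T}B\Big\}\Big\},
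$$
*where $C=K$ if $B=0$. Moreover, $\lim_{T\to\infty}\mathcal P(K,T,B)=K$ for all fixed $K$ and $B$.*

Appendix A.7 gives the proof. For any fixed ratio of at least 2 and all sufficiently large $K$, the memory needed to guarantee that ratio is therefore $\Theta(K\log T)$ bits.

## 6 Conclusion

In the worst case, a behavior policy can share an episode only among about as many targets as it can remember. This gives a ratio of roughly $K\log T/B$ in general, and a variance of roughly $\min\{\sqrt K,K/B\}$ for bounded returns. Policy similarity in the sense of (1) does not remove the general obstacle.

The results have limits. The trade-offs leave gaps of $\log 2C$ and $\log K$, and we have no matching upper bound for Theorem 3 at intermediate memory sizes. Theorems 2 and 3 use exponentially many states, while Theorem 4 uses exponentially rare rewards. Algorithm 1 assumes that (3) can be solved, and we do not address learning its solution from offline data.

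## Appendix A: Proofs

Entropy $\mathsf H$ and mutual information $I$ are measured in nats. We use one standard fact. If $X$ is uniform on $\{\pm1\}^K$ and $Y$ is any discrete random variable, then
$$
\sum_k\mathbb E\big[\mathbb E[X_k\mid Y]^2\big]\le2\sum_kI(X_k;Y)\le2I(X;Y).\tag{4}
$$
The first step is Pinsker's inequality. The second uses the independence of the coordinates.

### A.1 Proof of Lemma 1

Define
$$
u_{i,k}=\mathbb E[U_iX_{i,k}\mid M_{i-1},M_i],\qquad Y_{i,k}=\prod_{j\le i}(1+u_{j,k})\in[0,2^i].
$$
The joint law factorizes over the steps. Hence, given $(M_0,\dots,M_n,\hat k)$, the pairs $(X_i,U_i)$ are independent, and the law of the $i$th pair depends only on $(M_{i-1},M_i)$. Since $\mathbf 1\{U_i=X_{i,k}\}=(1+U_iX_{i,k})/2$, the probability in the lemma equals $2^{-n}\,\mathbb E[Y_{n,\hat k}]$.

We need two bounds on the increments. First, $X_i$ is independent of $M_{i-1}$, so Jensen's inequality and (4) give
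$$
\sum_k\mathbb E[u_{i,k}^2]\le2I(X_i;M_i,U_i\mid M_{i-1})\le2(B+1)\ln2.\tag{5}
$$
Second, let $d_{i,k}=\mathbb E[u_{i,k}\mid M_0,\dots,M_{i-1}]=\mathbb E[U_iX_{i,k}\mid M_{i-1}]$. Given $M_{i-1}$, the coordinates of $X_i$ are orthonormal and have mean zero. By Bessel's inequality,
$$
\sum_kd_{i,k}^2\le\mathbf 1\{i\le\ell\}.\tag{6}
$$

Now use the potential
$$
\phi(y)=\frac{(y-1)^2}{y+1}=y-3+\frac4{y+1}.
$$
For $y\ge0$ and $u\ge-1$, direct calculation gives
$$
\phi(y+yu)-\phi(y)-y\phi'(y)u=\frac{4y^2u^2}{(1+y)^2(1+y+yu)}\le4u^2,\tag{7}
$$
$$
\big(y\phi'(y)\big)^2=y\phi(y)\cdot\frac{y(y+3)^2}{(y+1)^3}\le2y\phi(y).\tag{8}
$$
The last step holds because $2(y+1)^3-y(y+3)^2=(y-1)^2(y+2)$.

Let $\Phi_i=\sum_k\mathbb E[\phi(Y_{i,k})]$, so that $\Phi_0=0$. Then
$$
\begin{aligned}
\Phi_i-\Phi_{i-1}&\le\mathbb E\Big[\sum_kY_{i-1,k}\,\phi'(Y_{i-1,k})\,d_{i,k}\Big]+6(B+1)&&\text{(by (5) and (7))}\\
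&\le\mathbf 1\{i\le\ell\}\,2^{i/2}\sqrt{\Phi_{i-1}}+6(B+1)&&\text{(by (6), (8) and Cauchy–Schwarz).}
\end{aligned}
$$
Let $\Phi=\max_i\Phi_i$. Since $\sum_{i=1}^{\ell}2^{i/2}\le(2+\sqrt2)2^{\ell/2}\le\sqrt{12\cdot2^\ell}$, summing gives
$$
\Phi\le\sqrt{12\cdot2^\ell\,\Phi}+6n(B+1)\le\tfrac12\Phi+6\cdot2^\ell+6n(B+1).
$$
So $\Phi\le12\cdot2^\ell+12n(B+1)$. Finally, $y\le3+\phi(y)$ and $\phi\ge0$, so $\mathbb E[Y_{n,\hat k}]\le3+\Phi$. ∎

### A.2 Proof of Lemma 2

Put $M_t=M_n$ for $t>n$, and let $d_*=\lfloor1/(2\delta)\rfloor\le n$. For $1\le d\le d_*$, define
$$
e_{k,d}=\sum_{j=1}^n\mathbb E\big[\mathbb E[X_{j,k}\mid M_{j-1},M_{j+d-1}]^2\big].
$$

**Step 1: an information budget.** For $j\le\min\{t,n\}$, the state $M_t$ is independent of $(M_{j-1},X_j)$ given $M_j$. Therefore
$$
I(X_j;M_{j-1},M_t)=I(X_j;M_t\mid M_{j-1})\le\mathsf H(M_t\mid M_{j-1})-\mathsf H(M_t\mid M_j).
$$
For fixed $t$, the sum over $j$ telescopes to at most $B\ln2$. The index $t=j+d-1$ takes at most $2n$ values. By (4),
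$$
\sum_k\sum_{d=1}^{d_*}e_{k,d}\le4nB\ln2.\tag{9}
$$

**Step 2: a martingale decomposition.** Fix $k$, and let $\mathcal F_i$ be generated by the first $i$ steps. Set $F_n=f_k(M_n)$ and
$$
F_{i-1}=\mathbb E[(1+\delta X_{i,k})F_i\mid\mathcal F_{i-1}].
$$
Each $F_i$ is a $[0,1]$-valued function of $M_i$, and $F_0=\mathbb E[L_kf_k(M_n)]$. Define
$$
\beta_i=\mathbb E[X_{i,k}F_i\mid\mathcal F_{i-1}],\qquad\xi_i=F_i-\mathbb E[F_i\mid\mathcal F_{i-1}].
$$
Then $\beta_i$ is a function of $M_{i-1}$, and
$$
F_i-F_{i-1}=\xi_i-\delta\beta_i,\qquad\beta_i=\mathbb E[X_{i,k}\xi_i\mid\mathcal F_{i-1}],\qquad\mathbb E\beta_i^2\le\mathbb E\xi_i^2 .
$$
For $i>n$, put $F_i=F_n$ and $\beta_i=\xi_i=0$. Write
$$
p_k=\mathbb EF_n,\qquad D=\delta\sum_i\mathbb E|\beta_i|,\qquad Q=\sum_i\mathbb E\xi_i^2 .
$$
Summing the increments gives $F_0\le p_k+D$. Also,
$$
\mathbb EF_i^2=\mathbb E(F_{i-1}-\delta\beta_i)^2+\mathbb E\xi_i^2\ge\mathbb EF_{i-1}^2-2\delta\,\mathbb E|\beta_i|+\mathbb E\xi_i^2 .
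$$
Summing this and using $F_n^2\le F_n$ gives
$$
Q\le p_k+2D.\tag{10}
$$

**Step 3: one bound for each lag.** Fix $d\le d_*$. Let $s_j=\operatorname{sign}(\beta_j)$ and
$$
\Delta_j=F_{j+d-1}-F_{j-1}=\sum_{i=j}^{j+d-1}(\xi_i-\delta\beta_i).
$$
We have $\mathbb E[s_jX_{j,k}\xi_j]=\mathbb E|\beta_j|$, and $\mathbb E[s_jX_{j,k}\xi_i]=0$ for $i>j$. Each index $i$ lies in at most $d$ windows, so
$$
\delta\sum_{j=1}^n\mathbb E[s_jX_{j,k}\Delta_j]\ge(1-\delta d)D\ge D/2.\tag{11}
$$
The $\xi_i$ are orthogonal and $\delta\sqrt d\le1$. Hence
$$
\mathbb E\Delta_j^2\le(1+\delta\sqrt d)^2\sum_{i=j}^{j+d-1}\mathbb E\xi_i^2,\qquad\text{and so}\qquad\sum_j\mathbb E\Delta_j^2\le4dQ .
$$
The product $s_j\Delta_j$ is a function of $(M_{j-1},M_{j+d-1})$. We may therefore replace $X_{j,k}$ in (11) by its conditional mean given this pair. Cauchy–Schwarz then yields $D^2/4\le4\delta^2dQ\,e_{k,d}$, that is,
$$
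D^2/d\le16\,\delta^2Q\,e_{k,d}.\tag{12}
$$

**Step 4: summing over the lags.** Since $\delta\le1/4$,
$$
\sum_{d\le d_*}\frac1d\ge\ln\frac1{2\delta}\ge\frac12\ln\frac1\delta .
$$
By (10) and (12),
$$
D^2\le a_k(p_k+2D),\qquad a_k=\frac{32\delta^2}{\ln(1/\delta)}\sum_{d\le d_*}e_{k,d}.
$$
Solving the quadratic gives $D\le2a_k+\sqrt{a_kp_k}$. By (9), $a=\sum_ka_k\le128\,\delta^2nB/\log(1/\delta)$. Since $\sum_kp_k\le N$,
$$
\sum_k\mathbb E[L_kf_k(M_n)]\le N+2a+\sqrt{aN}\le\big(\sqrt N+\sqrt{2a}\big)^2.\qquad∎
$$

### A.3 Proof of Theorem 1

Consider a positive behavior policy started at $(t,s)$, with first action distribution $\nu$. PDIS is unbiased after every history. By the law of total variance, its variance for target $k$ is
$$
\sigma^2_{k,t}(s,\nu)+\sum_{a,s'}\frac{p(s'|s,a)}{\nu(a)}\,\pi^{(k)}_t(a|s)^2\,V'_k(a,s'),\tag{13}
$$
where $V'_k(a,s')$ is the variance of the continuation. The continuation can be chosen separately for each $(a,s')$, which proves (3). By its definition, $W_t(s,z)$ is nondecreasing and positively homogeneous in $z$.

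**Part (a).** At time $t$, each stored entry lies in the set $\Gamma_t$ consisting of 0 and the integer powers of $e^{-\epsilon/T}$ in $[\pi_{\min}^{2t},1]$. We have $|\Gamma_t|\le2+2T^2\ln(1/\pi_{\min})/\epsilon$, so $B$ bits suffice.

Let $\tilde V_{k,t}(s,z)$ be the PDIS variance of the controller started at $(t,s)$ with memory $z$. We claim that, for each $t$ and $\alpha>0$, the action rules from time $t$ onward can be chosen so that
$$
\sum_kz_k\tilde V_{k,t}(s,z)\le e^{\epsilon(T-t)/T}W_t(s,z)+\alpha\qquad\text{for all }s\text{ and }z\in\Gamma_t^{\mathcal G}.
$$
The claim is trivial for $t=T$. For $t<T$, choose for each $(s,z)$ a distribution $\nu$ within $e^{-\epsilon}\alpha/2$ of the infimum in (3). There are finitely many such choices, so some $\alpha'>0$ satisfies $\alpha'\sum_a1/\nu(a)\le\alpha/2$ for all of them. Apply the claim at time $t+1$ with $\alpha'$.

The rounded vector $z'$ satisfies $z^{s,a}\le z'\le e^{\epsilon/T}z^{s,a}$. Hence
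$$
\begin{aligned}
\sum_kz_k^{s,a}\,\tilde V_{k,t+1}(s',z')&\le e^{\epsilon(T-t-1)/T}W_{t+1}(s',z')+\alpha'&&\text{(inductive hypothesis)}\\
&\le e^{\epsilon(T-t)/T}W_{t+1}(s',z^{s,a})+\alpha'&&\text{(monotonicity and homogeneity).}
\end{aligned}
$$
Substituting into (13) proves the claim.

The random initial state adds $\mathbb V(v_{k,0}(S_0))$ under every behavior policy. So, for every $\mu$, the controller of group $\mathcal G$ has total variance at most $e^\epsilon\sum_{k\in\mathcal G}\mathbb V_\mu(G_k^{\rm PDIS})+\alpha$ on its own targets. Use the weights $\omega_{k,t}=\lceil K/g\rceil\rho_{k,t}$ on the episodes of the group containing $k$, and zero on other episodes. These satisfy (D1), and $V_k(\mathcal D)$ equals $\lceil K/g\rceil$ times the PDIS variance. Sum over the groups and let $\alpha\to0$.

For deterministic targets, $\pi_{\min}=1$. Take $g=\min\{B,K\}$ and let $\epsilon\to0$.

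**Part (b).** For a single target, $W_t(s,z)=zW_t(s,1)$. The same induction therefore works without rounding if we always use the action rule for $z=1$. This rule needs no memory, as in Liu and Zhang (2024). Apply it to $K$ groups of size one.

**Part (c).** Run each target on a share $1/K$ of the episodes. Use the balance weights $\omega_{k,t}=KP_k(H_t)/\sum_jP_j(H_t)$, with $0/0=0$, and no correction terms. Write $\omega_t$, $\rho_t$ and $G^{\rm PDIS}$ for the vectors indexed by $k$. For any positive $\mu$,
$$
\begin{aligned}
\sum_k\mathbb E_{\mathcal D}\hat G_k^2&\le2\sum_{i\le t}\mathbb E_{\mathcal D}\big[R_{i+1}R_{t+1}\langle\omega_i,\omega_t\rangle\big]\\
&=2\sum_{i\le t}\mathbb E_\mu\big[R_{i+1}R_{t+1}\langle\omega_i,\rho_t\rangle\big]&&\text{(change of measure on }H_t)\\
&\le2\,\mathbb E_\mu\Big\langle\sum_iR_{i+1}\omega_i,\ G^{\rm PDIS}\Big\rangle&&\text{(nonnegativity)}\\
&\le2K\,\mathbb E_\mu\|G^{\rm PDIS}\|_2&&\text{(}\|\omega_i\|_2\le\|\omega_i\|_1\le K\text{; bounded returns).}
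\end{aligned}
$$
Every policy value lies in $[0,1]$, so $\mathbb E_\mu\|G^{\rm PDIS}\|_2^2\le K+\sum_k\mathbb V_\mu(G_k^{\rm PDIS})$. Divide by $K$ and take the infimum over $\mu$. ∎

### A.4 Proof of Theorem 2

All of our hard instances are *$\epsilon$-lotteries*, in the following sense. Certain state–action pairs at time $T-2$ earn a ticket. After a ticket, the last state is a winning state with probability $\epsilon$. In every other case, it is a losing state. The last state has a single action, and the only nonzero reward is 1, in the winning state.

Let $\mathcal W$ be the set of histories $H_{T-2}$ that earn a ticket. For a law $P$ on histories, write
$$
\chi_k(P)=\sum_{h\in\mathcal W}\frac{P_k(h)^2}{P(h)},\qquad\text{with }0/0=0 .
$$
The following lemma removes the choice of estimator from the problem.

**Lemma 3.** *In an $\epsilon$-lottery, every design $\mathcal D$ and every history-dependent policy $\mu$ satisfy*
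$$
V_k(\mathcal D)\ge\epsilon(1-\epsilon)\chi_k(P_{\mathcal D}),\qquad V^*\le\frac\epsilon K\sum_k\chi_k(P_\mu).
$$

*Proof.* Let $\mathcal F$ be generated by $\iota$ and everything before the last state is drawn. Put $R=R_T$ and $Y=\mathbb E[\omega_{k,T-1}R\mid\mathcal F]$.

For $t\le T-2$, the term $c_{k,t}$ is $\mathcal F$-measurable. The term $c_{k,T-1}$ has mean zero given $\mathcal F$ and the last state, which determines $R$. So on the event $H_{T-2}\in\mathcal W$,
$$
\operatorname{Cov}(\hat G_k,R\mid\mathcal F)=(1-\epsilon)Y,\qquad\mathbb V(R\mid\mathcal F)=\epsilon(1-\epsilon).
$$
By Cauchy–Schwarz, $\mathbb V(\hat G_k\mid\mathcal F)\ge(1-\epsilon)Y^2/\epsilon$ on this event.

For $h\in\mathcal W$, (D1) gives $\mathbb E[Y\mathbf 1\{H_{T-2}=h\}]=\epsilon P_k(h)$. Hence $\mathbb E[Y^2\mathbf 1\{H_{T-2}=h\}]\ge\epsilon^2P_k(h)^2/P_{\mathcal D}(h)$. Sum over $h$ and use $V_k(\mathcal D)\ge\mathbb E[\mathbb V(\hat G_k\mid\mathcal F)]$ to get the first bound.

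For positive $\mu$, the second moment of $G_k^{\rm PDIS}$ is $\epsilon\chi_k(P_\mu)$. For general $\mu$, mix in a uniform action with probability $\alpha$ at each step. This increases $\chi_k$ by a factor of at most $(1-\alpha)^{-T}$. Let $\alpha\to0$. ∎

Suppose that events $E_k\subseteq\mathcal W$ satisfy $P_k(E_k)=\theta$ for all $k$. Lemma 3 and two applications of Cauchy–Schwarz give
$$
\frac1K\sum_kV_k(\mathcal D)\ge\frac{\epsilon(1-\epsilon)}K\sum_k\frac{\theta^2}{P_{\mathcal D}(E_k)}\ge\frac{\epsilon(1-\epsilon)K\theta^2}{\sum_kP_{\mathcal D}(E_k)}.\tag{14}
$$

**The instance.** Fix integers $\ell,\ell'\ge0$ and put $n=\ell+\ell'$. In step $i\le n$, the state displays a fresh uniform vector $X_i\in\{\pm1\}^K$. The actions are $\pm1$, and target $k$ plays $X_{i,k}$.

- In the first $\ell$ steps, both actions continue the episode.
- In the next $\ell'$ steps, action $+1$ continues. Action $-1$ leads to an absorbing sink with one action.
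- After $n$ steps outside the sink, the agent reaches one fixed state with action set $[K]$. Target $k$ plays $k$. Every action there earns a ticket, with $\epsilon=1/2$.

Let $E_k$ be the event that the episode avoids the sink and all of its actions agree with target $k$. Then $P_k(E_k)=2^{-\ell'}$.

**Bounded memory.** Turn a controller into a machine by feeding it the states that display $X_1,\dots,X_n$. Let $U_i$ be its action for $i\le\ell$. For $i>\ell$, ignore its action and set $U_i=+1$. Let $\hat k$ be its action in the fixed state.

Couple the machine with the episode until the episode enters the sink. The events $E_k$ are disjoint, and each implies that the machine wins the game of Lemma 1. Averaging over the controllers of a design gives
$$
\sum_kP_{\mathcal D}(E_k)\le2^{-n}\big(3+12\cdot2^\ell+12n(B+1)\big).\tag{15}
$$

Now take $\ell=\ell'=\lceil\frac12\log K\rceil$. By (14) and (15),
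$$
V_B\ge\frac K{4\big(3+12\cdot2^\ell+24\ell(B+1)\big)}\ge\frac K{208\sqrt K+96B\log K}.
$$
The last step uses $3+24\ell\le14\cdot2^\ell$, $2^\ell\le2\sqrt K$ and $\ell\le\log K$.

**Unbounded memory.** Let $\mu$ play uniformly for $\ell$ steps and then play $+1$ for $\ell$ steps. In the fixed state, it chooses uniformly from the set $\mathcal K$ of targets that agree with all earlier actions, or arbitrarily if $\mathcal K$ is empty.

On $E_k$, the importance ratio for target $k$ is $2^\ell|\mathcal K|$. Under $P_k$ and given $E_k$, every other target belongs to $\mathcal K$ with probability $4^{-\ell}$. Therefore
$$
\chi_k(P_\mu)=2^{-\ell}\cdot2^\ell\big(1+(K-1)4^{-\ell}\big)\le2 .
$$
Lemma 3 gives $V^*\le1$. ∎

### A.5 Proof of Theorem 3

Put $\kappa=(B+1)\log K$. If $\kappa>K$, take identical targets in a $\frac12$-lottery where every history earns a ticket. Lemma 3 gives $V^*\le1/2$ and $V_B\ge1/4$, which suffices.

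Otherwise, choose integers $\ell,\ell'\ge0$ with
$$
2^\ell\le\kappa<2^{\ell+1},\qquad2^\ell4^{\ell'}\le K<2^\ell4^{\ell'+1}.
$$
Change the instance of A.4 in two ways. First, the sink also earns a ticket, so the return is always a fair coin flip. Second, add an opening step in which every target enters the construction with probability $2^{-\ell/2}$ and otherwise goes to the sink.

**Bounded memory.** Inequality (15) still holds, by conditioning on the outcome of the opening step. Since $n\le\log K$, we have $n(B+1)\le\kappa<2^{\ell+1}$. So the right side of (15) is at most $39\cdot2^{-\ell'}$. Now $P_k(E_k)=2^{-\ell/2-\ell'}$, and (14) gives
$$
V_B\ge\frac{K2^{-\ell-\ell'}}{156}\ge\frac{\sqrt{K2^{-\ell}}}{156}\ge\frac{\sqrt{K/\kappa}}{156}.
$$

**Unbounded memory.** Let $\mu$ enter with probability $1/2$ and play uniformly for $\ell$ steps. Independently of the states, it then exits at the $i$th of the next $\ell'$ steps with probability $\frac14(2/3)^i$. With the remaining probability, which is at least $1/2$, it reaches the fixed state and chooses uniformly from $\mathcal K$. Then
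$$
\chi_k(P_\mu)\le2+2\cdot2^{-\ell}\cdot2^\ell\Big(\sum_{i\ge1}\frac{2^{-i}}{\frac14(2/3)^i}+2\cdot2^{-\ell'}(1+K2^{-n})\Big)\le2+2(12+10)=46 .
$$
Lemma 3 gives $V^*\le23$. ∎

### A.6 Proof of Theorem 4

Split $[K]$ into $N$ nonempty blocks of size at most $b=\lceil K/N\rceil$. Set
$$
\delta=\sqrt{4\ln(b/\epsilon)/n},\qquad\zeta=2^{-n},\qquad\gamma=\zeta/2 .
$$
The assumption on $n$ gives $n^{-1/2}\le\delta\le n^{-1/4}\le1/4$. It also gives $n\ge64\ln(K/\epsilon)$, so $K^2\zeta\le\epsilon$.

**The instance.** It is an $\epsilon$-lottery with two phases. In both, the action *stop* leads to a sink with no ticket.

- In step $i\le n$, the state displays a fresh uniform $X_i\in\{\pm1\}^K$. Target $k$ plays *go* with probability $\frac12\sqrt{1+\delta X_{i,k}}$, and otherwise stops.
- The next state displays a uniformly random block. The actions are *stop* and the members $j$ of the block, each of which earns a ticket. Target $k$ plays an available $j$ with probability $\gamma$ if $j=k$, and with probability $\gamma\zeta$ otherwise.

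Thus $\pi_{\min}\ge\gamma\zeta\ge4^{-T}$. A ticket history is a pair $(x,j)$, where $x=(x_1,\dots,x_n)$. With $L_k$ as in (2),
$$
P_k(x,j)=\frac{2^{-nK}}N\,2^{-n}\gamma\sqrt{L_k(x)}\;\zeta^{\mathbf 1\{j\ne k\}}.\tag{16}
$$
Write $u=4^{-n}\gamma^2/N$.

**Part (a).** Consider a state in either phase. We have $\hat q_{k,t}=0$ on *stop*. On every other action, $\hat q_{k,t}$ is the probability of eventually winning. By symmetry, this probability is the same for all targets and all such actions. So (1) reduces to
$$
\sqrt{\overline\eta_t/\underline\eta_t}\cdot\big(1-\pi^{(k)}_t(\text{stop}\mid s)\big)\le1 .
$$
In the first phase, the first factor is at most $(1+\delta)/(1-\delta)\le5/3$, and the second is at most $\frac12\sqrt{5/4}<3/5$. In the second phase, the first factor is at most $1/\zeta$, and the second is at most $\gamma(1+K\zeta)\le\zeta$.

In the sink, both sides of (1) vanish. At the last step, $\eta\equiv1$ and (1) is an equality. The total variation distance between targets is at most $\delta$ in the first phase and at most $\zeta\le\delta$ in the second.

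**Unbounded memory.** Let $\mu$ always play *go*. It then chooses $j$ in the displayed block with probability $\mu(j)\propto\sqrt{L_j}$. By (16),
$$
\chi_k(P_\mu)=u\Big(\mathbb E\frac{L_k}{\mu(k)}+\zeta^2\sum_{j\ne k}\mathbb E\frac{L_k}{\mu(j)}\Big).
$$
The $L_j$ are independent with mean 1, and
$$
\big(\mathbb E\sqrt{L_j}\big)^2=\Big(\frac{1+\sqrt{1-\delta^2}}2\Big)^n\le e^{-\delta^2n/4}=\epsilon/b .
$$
So the first expectation, $\mathbb E[\sqrt{L_k}\sum_j\sqrt{L_j}]$ with $j$ ranging over the block of $k$, is at most $1+\epsilon$. Also $1/\mu(j)\le K(5/3)^{n/2}\le K/\zeta$, so the second term is at most $K^2\zeta\le\epsilon$. Lemma 3 gives
$$
V^*\le\epsilon(1+2\epsilon)u.\tag{17}
$$

**Bounded memory.** Turn a controller into a machine by feeding it $X_1,\dots,X_n$ and ignoring its actions. Let $f_k(z)$ be its probability of playing $k$ when its memory is $z$ and the block of $k$ is displayed. The $f_k$ sum to at most 1 within each block, so $\sum_kf_k\le N$.

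Let $\bar f_k(x)$ be $\mathbb E[f_k(M_n)\mid X=x]$, averaged over the controllers of $\mathcal D$. Ignoring *stop* can only raise the chance of playing $k$, so $P_{\mathcal D}(x,k)\le2^{-nK}\bar f_k(x)/N$. By Lemma 3, (16) and Jensen's inequality,
$$
V_k(\mathcal D)\ge\epsilon(1-\epsilon)u\,\mathbb E\big[L_k/\bar f_k\big]\ge\frac{\epsilon(1-\epsilon)u}{\mathbb E[L_k\bar f_k]}.\tag{18}
$$
The denominator is at most 1, so (17) and (18) prove part (b). They also give $V^*>0$, because every history-dependent policy is a controller with finite memory.

Since $\log(1/\delta)\ge\frac14\log n$, Lemma 2 gives
$$
\sum_k\mathbb E[L_k\bar f_k]\le\Big(\sqrt N+64\sqrt{B\ln(b/\epsilon)/\log n}\Big)^2 .
$$
Average (18) over $k$, use $\frac1K\sum_k1/y_k\ge K/\sum_ky_k$, and divide by (17). This proves part (c).

**Few states.** Display the $nK$ bits $X_{i,j}$ one at a time, in order of increasing $i$. On seeing $X_{i,j}$, target $j$ plays *go* with probability $\frac12\sqrt{1+\delta X_{i,j}}$, and every other target does so with probability $\frac12$.

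This multiplies (16) by $2^{-n(K-1)}$, which only rescales $u$. Moreover, $K$ consecutive steps of a controller form one step of a $B$-bit machine. The proofs of (b) and (c) are otherwise unchanged. ∎

### A.7 Proof of Corollary 1

Choose $c_0$ so that $T\ge c_0\log^2K$ implies the hypothesis of Theorem 4 with $\epsilon=1/4$.

**Upper bound.** If $B<4\log T$, then $C\ge K/4$, and Theorem 1(b) gives $\mathcal P\le4C$. Otherwise, apply Theorem 1(a) with $\epsilon=\ln2$ and $g=\min\{K,\lfloor B/(4\log T)\rfloor\}$. This is allowed because $2+4T^3\le T^4$. It gives $\mathcal P\le2\lceil K/g\rceil\le18C$.

**Lower bound.** Use Theorem 4 with $\epsilon=1/4$ and $N=\lceil K/C\rceil$. If $B>K\log T$, then $C=1$, and part (b) gives $\mathcal P\ge1/2$. Otherwise,
$$
N\le2K/C,\qquad B/\log n\le2K/C,\qquad\lceil K/N\rceil\le2C .
$$
The squared denominator in part (c) is then $O\big((K/C)\log2C\big)$, which gives the claim.

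**The limit.** Theorem 1(b) gives $\mathcal P\le K$. Theorem 4(c) with $N=1$ gives $\liminf_{T\to\infty}\mathcal P\ge K(1-\epsilon)/(1+2\epsilon)$ for every $\epsilon\in(0,1/4]$. Let $\epsilon\to0$. ∎
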